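\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[1]

\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\calYP}{\mathcal{Y}_P}
\newcommand{\calYI}{\mathcal{Y}_I}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bmS}{\mathbf{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}

\title{The Round Complexity of Hiding Sensitive Sets\\
in Utility-Optimized Distribution Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ULDP (Utility-optimized Local Differential Privacy) protects only sensitive
values. When these are few, it lowers the number of users needed to estimate a
distribution on $k$ values from order $k^2$ to order $k$. In the personalized
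mechanism of Murakami and Kawamoto, each user has her own sensitive set, such as
her home, and this set is meant to stay hidden. However, any disclosed value
proves that it lies outside the set.

We determine the cost of making the sensitive sets differentially private too.
In our model, $n$ users hold i.i.d.\ data that do not depend on their sets, each
user reports once, sensitive values receive one-sided LDP, and the sets receive
$(\eta,\delta)$-DP against a collector who does not know the data in advance.
For constant privacy budgets and set sizes, and $\delta\le n^{-5}$, we find the
minimax $l_1$ loss up to constants for every number $r$ of rounds. When
$\delta=n^{-5}$, a small loss $\alpha$ takes
$\tilde\Theta\bigl(k/\alpha^2+(k/\alpha)^{1+1/(2^r-1)}\bigr)$ users. Thus one
round loses the entire advantage over LDP. For fixed $\alpha$, further rounds
give the exponents $4/3,8/7,\ldots$, and $(1+o(1))\log_2\log_2k$ rounds are
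necessary and sufficient for $k\,\mathrm{polylog}\,k$ users. If $\delta=0$, or
if only ULDP mechanisms with publicly invertible outputs are used, then order
$k^2/\alpha^2$ users are needed with any number of rounds.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Under LDP (Local Differential Privacy) with a constant budget, estimating a
distribution on $k$ values to $l_1$ loss $\alpha$ takes $\Theta(k^2/\alpha^2)$
users \cite{DJW}, compared with $\Theta(k/\alpha^2)$ without privacy. Murakami
and Kawamoto \cite{MK} showed that this gap can be closed when only a few values
need protection. Their notion, ULDP (Utility-optimized LDP), lets a user
sometimes disclose a non-sensitive value through an \emph{invertible} output.

What needs protection often differs between users. In location data, the
sensitive set of a user may consist of her home and her workplace. Such a set
can be a more valuable secret than her current location. For this reason, the
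PUM (Personalized ULDP Mechanism) of \cite{MK} keeps the set on the user's
device. Proposition~10 of \cite{MK} shows that the \emph{protected} outputs of
the PUM satisfy a DP inequality with respect to the set.

That proposition does not cover invertible outputs. As noted in
\cite[Section~5.2]{MK}, a disclosed value is certainly not in the sensitive set.
It is argued there that many candidates for the home remain. This argument
depends on the adversary's knowledge: one who has already narrowed the home down
to two places may learn it from a single report.

We ask whether the guarantee can be extended to everything the collector sees,
and at what cost in utility. The answer turns out to depend on the number of
rounds in which the reports are collected.

\smallskip
\noindent\textbf{Related work.}~~For a public sensitive set of size $s<k/2$ and
$\epsilon=O(1)$, Acharya \emph{et al.} \cite{ABKRS} obtained the sample
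complexity $\Theta(s^2/(\alpha\epsilon)^2+k/(\alpha^2\epsilon))$. He \emph{et
al.} \cite{He} gave a general conversion of LDP mechanisms into ULDP mechanisms,
and Yoon \emph{et al.} \cite{Yoon} determined the exact asymptotic mean squared
error under ULDP. These optimality results concern a set known to the collector.
Chaudhuri and Courtade \cite{CC} studied privacy demands that are correlated
with the data, for numerical budgets and a trusted curator. We know of no
earlier lower bound on the cost of hiding sensitive sets.

Our secrecy requirement averages over the data, so it is an approximate form of
Pufferfish privacy \cite{Puff} and is close to distribution privacy \cite{KM}.
Our protocol borrows two ideas. The first is to hide a report among dummies, as
in the tupling mechanism of Kawamoto and Murakami \cite{KM}, whose guarantee
improves when an upper bound on the probabilities is available. The second is to
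tune a mechanism to an estimated distribution and charge the failure of the
estimate to $\delta$, as done by Grosse \emph{et al.} \cite{Grosse} for
pointwise maximal leakage. In our problem the estimate must itself be learned
under the same constraints, and we determine how fast this can be done.

Under LDP, sequential interaction does not improve the minimax rate of
distribution estimation \cite{DJW,ACLST}, and a small $\delta$ does not help
non-interactive protocols \cite{BNS}. Rounds do matter for other tasks, such as
pointer chasing \cite{JMR} and hypothesis selection \cite{Gopi}. The exponent
$1+1/(2^r-1)$ appears in \cite{Gopi} and goes back to parallel maximum finding
\cite{Valiant}. A similar sequence of scales governs batched bandits
\cite{PRCS}.

\smallskip
\noindent\textbf{Our contributions.}~~We require one-sided $\epsilon$-LDP for
sensitive values and $(\eta,\delta)$-DP for sensitive sets. In the following
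summary, $\epsilon$, $\eta$ and the maximum set size $s$ are positive constants,
$\delta=n^{-5}$ unless stated otherwise, and $\alpha$ is below a small constant.
\begin{itemize}
\item We prove a lower bound for all $r$-round protocols in which each user
reports once (Theorem~\ref{thm:lower}). For $r=1$ it is the LDP rate. Hence no
non-interactive mechanism extends the secrecy of the PUM to all outputs and
keeps its utility. The bound holds even if no user ever holds a sensitive value.
\item We give a protocol that matches this bound for every $r$, including the
logarithmic factors (Theorems~\ref{thm:upper} and~\ref{thm:main}).
Table~\ref{tab:users} shows the resulting numbers of users.
\item We show that interaction gives no gain over the LDP rate if $\delta=0$, if
secrecy must hold when the data are known, or if the mechanisms are ULDP with
publicly invertible outputs (Section~\ref{sub:restrictions}). For a public
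sensitive set, ULDP is as useful as one-sided LDP \cite[Appendix~C]{MK}. For
secret sets, public invertibility costs a factor of almost $k$ in users.
\end{itemize}
All proofs are in the appendices.

\begin{table}[t]
\centering
\caption{Order of the optimal number of users, for constant $\epsilon,\eta,s$
and small $\alpha$. Here $\ell=\ln(k/\alpha)$, and $\delta=n^{-5}$ unless stated
otherwise.}
\label{tab:users}
\smallskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|l}
\hline
Protocols & Users\\
\hline
One round & $k^2/\alpha^2$\\
Two rounds & $k/\alpha^2+(k/\alpha)^{4/3}\ell^{1/3}$\\
Three rounds & $k/\alpha^2+(k/\alpha)^{8/7}\ell^{3/7}$\\
Unlimited rounds & $k/\alpha^2+(k/\alpha)\,\ell^{1/2}$\\
Unlimited rounds, $\delta=0$ & $k^2/\alpha^2$\\
Unlimited rounds, publicly invertible ULDP & $k^2/\alpha^2$\\
\hline
\end{tabular}
\end{table}

\smallskip
\noindent\textbf{Cautions and limitations.}~~As in the model of \cite{MK}, the
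data distribution is the same for all users, whatever their sensitive sets. The
accuracy of our protocol and its secrecy guarantee use this assumption. Its
protection of sensitive values does not. Our lower bounds do not cover protocols
that question a user more than once. We do not optimize constants or the
dependence on $s$, and we make no claim about performance at practical sample
sizes.

\section{Preliminaries}

\subsection{Notations}

Let $\calX=[k]=\{1,\ldots,k\}$ with $k\ge3$, and let $s\ge1$ be an integer. The
$i$-th of $n$ users has a \emph{sensitive set} $S_i\subseteq\calX$ of size at
most $s$. The tuple $\bmS=(S_1,\ldots,S_n)$ is arbitrary and unknown to the
collector. Values that are sensitive for everyone count towards $s$. The data
$X_1,\ldots,X_n$ are i.i.d.\ from an unknown distribution $p$.

A \emph{mechanism} $Q$ has a finite output set. It outputs $y$ with probability
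$Q(y|x,S)$ when the datum is $x$ and the sensitive set is $S$. We write
$Q_{p,S}=\sum_xp(x)Q(\cdot|x,S)$ and $(a)_+=\max\{a,0\}$. The point mass at $x$
is $e_x$.

An \emph{$r$-round protocol} first draws public coins. In round $j$, the
collector chooses a set $I_j$ of users who have not yet reported, and a
mechanism $Q_i$ for each $i\in I_j$. These choices are functions of the coins
and the earlier reports. Each $i\in I_j$ then independently reports
$Y_i\sim Q_i(\cdot|X_i,S_i)$. The \emph{transcript} $T_j$ consists of the coins
and the reports of rounds $1,\ldots,j$. We denote the law of $T_r$ by
$P_{p,\bmS}$.

\subsection{Privacy Measures}

For sensitive values we use OSLDP (One-sided LDP)
\cite[Appendix~C]{MK}, also called high-low LDP \cite{ABKRS}.

\begin{definition}[$\epsilon$-OSLDP]
A mechanism $Q$ provides $\epsilon$-OSLDP if, for all $S$, $x\in S$,
$x'\in\calX$ and $y$,
\begin{equation}
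Q(y|x,S)\le e^\epsilon Q(y|x',S).
\label{eq:osldp}
\end{equation}
\end{definition}

The PUM has the following stronger property.

\begin{definition}[Publicly invertible $\epsilon$-ULDP]
\label{def:inv}
A mechanism $Q$ provides publicly invertible $\epsilon$-ULDP if there are a
partition $\calYP\cup\calYI$ of its outputs and a map $\varphi:\calYI\to\calX$,
neither depending on $S$, such that:
\begin{enumerate}
\item if $y\in\calYI$ and $Q(y|x,S)>0$, then $x=\varphi(y)$ and $x\notin S$;
\item if $y\in\calYP$, then \eqref{eq:osldp} holds for all $S$ and all
$x,x'\in\calX$.
\end{enumerate}
\end{definition}

\subsection{Utility Measures}

The collector computes an estimate $\hat p$ from $T_r$. The \emph{loss} of the
protocol is $\sup_{p,\bmS}\bbE\|\hat p-p\|_1$. We use the classical fact that,
even from $X_1,\ldots,X_n$ themselves, the minimax loss is
$\Theta(\min\{1,\sqrt{k/n}\})$; see, e.g., \cite{HJW}.

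\section{Secrecy of Sensitive Sets}

Section~\ref{sub:def} defines secrecy. Section~\ref{sub:lower} gives our main
lower bound, and Section~\ref{sub:restrictions} treats cases in which rounds do
not help.

\subsection{Definition}
\label{sub:def}

\begin{definition}[$(\eta,\delta)$-secrecy]
\label{def:secrecy}
A protocol provides $(\eta,\delta)$-secrecy if, for every $p$, all tuples
$\bmS,\bmS'$ that differ in one user's set, and every set $E$ of transcripts,
\begin{equation}
P_{p,\bmS}(E)\le e^\eta P_{p,\bmS'}(E)+\delta.
\label{eq:secrecy}
\end{equation}
It is \emph{admissible} if, in addition, every mechanism it can use provides
$\epsilon$-OSLDP. We write $R_r$ for the infimum of the loss over admissible
$r$-round protocols.
\end{definition}

Thus the collector learns little about $S_i$, even if it knows $p$ and the other
users' sets and has only two candidates for $S_i$.

\smallskip
\noindent\textbf{Example.}~~An $\epsilon$-LDP mechanism that ignores $S$ is
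admissible with $\eta=\delta=0$. In contrast, consider the simplest PUM. It
outputs $\bot$ if $x\in S$. Otherwise it outputs $x$ with probability
$1-e^{-\epsilon}$ and $\bot$ with the remaining probability. The output $x$ has
probability $(1-e^{-\epsilon})p(x)$ if $x\notin S$, and probability $0$ if
$x\in S$. Hence \eqref{eq:secrecy} fails for every $\eta$ when
$\delta<(1-e^{-\epsilon})p(x)$.

\subsection{Lower Bounds on the $l_1$ Loss}
\label{sub:lower}

For $\epsilon>0$ and $\eta\ge0$, put
\[
\Gamma=e^{\epsilon+2\eta},\qquad N=n(1-e^{-\epsilon})(\Gamma-1).
\]

\begin{thm}[Lower bound for $r$ rounds]
\label{thm:lower}
Let $r\ge1$, $L\ge1$ and $0\le\delta\le e^{-L}/(10^6\,\Gamma r^3n)$. Then
\[
R_r\ge\frac1{200}\min\left\{1,\
\frac k{\sqrt N}\min\Bigl\{1,\frac LN\Bigr\}^{\frac12-2^{-r}}\right\}.
\]
This holds even if the loss is evaluated only on instances with
$S_1=\cdots=S_n=\{k\}$ and $p(k)=0$.
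\end{thm}

The proof rests on the following observation. Move probability mass $\lambda$
from a value $z$ to a value $x$. For a user with sensitive set $\{x\}$, no output
becomes more than $e^\epsilon$ times as likely. If a mechanism hides the
sensitive set both before and after the move, then the same is true for
\emph{every} user, with $\Gamma$ in place of $e^\epsilon$. This bounds the
information in a report about $p(x)$ by $O(1/\lambda)$.

A protocol must hide the sets under every distribution that it has not yet ruled
out with high confidence. So an uncertainty of $\lambda$ about $p(x)$ before a
round leaves an uncertainty of order $\sqrt{\lambda L/N}$ after it. We iterate
this step, starting from a constant $\lambda$.

\subsection{When Interaction Does Not Help}
\label{sub:restrictions}

If $\delta=0$, then $L$ can be arbitrarily large in Theorem~\ref{thm:lower},
which gives $R_r\ge\frac1{200}\min\{1,k/\sqrt N\}$ for all $r$. Two other
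restrictions have the same effect.

\begin{prop}
\label{prop:restrict}
Let $\delta\le1/(10^6\,\Gamma n)$. Suppose that an admissible protocol, with any
number of rounds, satisfies one of the following:
\begin{enumerate}
\item[(a)] inequality \eqref{eq:secrecy} holds for every fixed value of
$(X_1,\ldots,X_n)$;
\item[(b)] all its mechanisms provide publicly invertible $\epsilon$-ULDP.
\end{enumerate}
Then its loss is at least $\frac1{200}\min\{1,k/\sqrt N\}$.
\end{prop}

Part (a) explains why Definition~\ref{def:secrecy} averages over the data. Part
(b) shows that a better protocol must give up public invertibility.

\section{Padded Mechanisms}

We now construct a matching protocol. Throughout its description, let
$0<\epsilon\le\eta\le1$ and $0<\delta<1$, and put
\[
c=\frac\epsilon{8s},\qquad b=\frac\epsilon{2\eta},\qquad
M=\frac{nc^2}b=\frac{n\epsilon\eta}{32s^2},\qquad
\Lambda=\ln\frac{2sn}\delta.
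\]
We assume $M\ge1$, so that $n\ge32$ and $\Lambda\ge1$.

\subsection{The Padded PUM}

We add dummies to the mechanism in the example of Section~\ref{sub:def}. The
rate of dummies at a value $a$ is proportional to a public \emph{ceiling}
$u(a)$, which is meant to be an upper bound on $p(a)$.

\begin{definition}[$u$-padded PUM]
Let $u:\calX\to(0,1]$. The $u$-padded PUM outputs a set $Y\subseteq\calX$. It
first puts each $a\in\calX$ into $Y$ independently with probability $b\,u(a)$.
If $x\notin S$, it then adds $x$ to $Y$ with probability $c$.
\end{definition}

\begin{prop}
\label{prop:padded}
The $u$-padded PUM $Q$ satisfies the following for all sensitive sets $S,S'$ and
outputs $Y$.
\begin{enumerate}
\item[(i)] If $x\in S$, then $Q(Y|x,S)\le e^\epsilon Q(Y|x',S')$ for every $x'$.
\item[(ii)] If $p(a)\le u(a)$ for all $a\in S'$, then
$Q_{p,S}(Y)\le e^\eta Q_{p,S'}(Y)$.
\end{enumerate}
\end{prop}

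\subsection{Distribution Estimation}
\label{sub:protocol}

Lower ceilings mean fewer dummies. Fewer dummies give better estimates, which in
turn justify lower ceilings. The protocol makes one such step per round.

Let $q(a)=|\{i:a\in S_i\}|/n$. Padded reports measure $f(a)=p(a)(1-q(a))$, so we
also estimate $q$. For the few values with large $q(a)$, we estimate $p(a)$
under LDP. Both tasks use a variant of RAPPOR \cite{RAPPOR}. For
$V\subseteq\calX$, let $\mathrm{Bits}_\gamma(V)$ output $k$ independent bits, of
which the $a$-th has mean $(1+\gamma\one[a\in V])/2$. The \emph{decoded average}
of several such outputs is $(2\bar y_a-1)/\gamma$, where $\bar y_a$ is the
average of their $a$-th bits.

Given a limit of $r$ rounds, the protocol is as follows.
\begin{enumerate}
\item If $\Lambda/M>1/1200$, replace $r$ by $1$. Otherwise replace $r$ by
$\min\{r,\lceil\log_2\log_2n\rceil\}$.
\item Using a public uniformly random permutation of the users, form disjoint
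groups $G_X$ and $G_S$ of size $\lfloor n/4\rfloor$, and groups $G_j$ of size
$n_j=\lfloor2^{j-r-2}n\rfloor$ for $j\in[r]$. Put $M_j=n_jc^2/b$ and
$u_1\equiv1$.
\item In round 1, each $i\in G_X$ reports $\mathrm{Bits}_{\epsilon/4}(\{X_i\})$
and each $i\in G_S$ reports $\mathrm{Bits}_{\eta/(4s)}(S_i)$. Let $\tilde p$ and
$\tilde q$ be the respective decoded averages, and let
$H=\{a:\tilde q(a)\ge1/3\}$.
\item In round $j=1,\ldots,r$, the users in $G_j$ apply the $u_j$-padded PUM.
Let $C_j(a)$ be the number of their reports that contain $a$, and put
\[
\hat f_j(a)=\frac{C_j(a)/n_j-b\,u_j(a)}{c\,(1-b\,u_j(a))}.
\]
Set $u_{j+1}(a)=1$ for $a\in H$. For $a\notin H$, set
\begin{equation}
u_{j+1}(a)=\min\Bigl\{1,\ 2(\hat f_j(a))_++8\sqrt{u_j(a)\Lambda/M_j}\Bigr\}.
\label{eq:update}
\end{equation}
\item Output $\hat p(a)=\tilde p(a)$ for $a\in H$, and
$\hat p(a)=\hat f_r(a)/(1-\tilde q(a))$ for $a\notin H$.
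\end{enumerate}

\subsection{Privacy Properties}

\begin{prop}
\label{prop:privacy}
The protocol is admissible. Moreover, \eqref{eq:secrecy} remains true for a
change in $S_i$ if the data of all users other than $i$ are appended to the
transcript. Every mechanism used also satisfies $Q(y|x,S)\le e^\eta Q(y|x',S')$
for all $S$, all $x\in S$ and all $x',S',y$.
\end{prop}

The last property holds without any distributional assumption. A user who holds
a sensitive value can deny both that value and her sensitive set.

\subsection{Utility Analysis}

\begin{thm}[$l_1$ loss of the protocol]
\label{thm:upper}
Let $0<\epsilon\le\eta\le1$, $0<\delta<1$, $M\ge1$ and $r\ge1$. The protocol
uses at most $r$ rounds. For an absolute constant $C$, its loss is at most
\[
C\left(\frac s{\epsilon\sqrt n}+\sqrt{\frac kM}
+\frac k{\sqrt M}\min\Bigl\{1,\frac\Lambda M\Bigr\}^{\frac12-2^{-r}}\right).
\]
\end{thm}

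Together with Theorem~\ref{thm:lower}, this determines the minimax loss.

\begin{thm}[Minimax $l_1$ loss]
\label{thm:main}
Fix any $\epsilon,\eta>0$ and $s\ge1$. For all $k\ge3$, $n\ge2$, $r\ge1$ and
$0<\delta\le n^{-5}$,
\[
R_r=\Theta\left(\min\left\{1,\ \sqrt{\frac kn}
+\frac k{\sqrt n}\min\Bigl\{1,\frac{\ln(1/\delta)}n\Bigr\}^{\frac12-2^{-r}}
\right\}\right),
\]
where the constants depend only on $\epsilon$, $\eta$ and $s$.
\end{thm}

\noindent\textbf{Number of users.}~~Take $\delta=n^{-5}$, and let $\alpha$ be
below a constant that depends on $\epsilon,\eta,s$. Solving $R_r\le\alpha$ for
$n$ shows that the optimal number of users has order
\[
\frac k{\alpha^2}+\Bigl(\frac k\alpha\Bigr)^{1+\frac1{2^r-1}}
\Bigl(\ln\frac k\alpha\Bigr)^{\frac{2^{r-1}-1}{2^r-1}}.
\]
This gives the first four rows of Table~\ref{tab:users}. The last two follow
from Section~\ref{sub:restrictions}, and they are attained by an LDP mechanism
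that ignores $S$.

\smallskip
\noindent\textbf{Number of rounds.}~~For fixed $\alpha$, the number above is
$k\,\mathrm{polylog}\,k$ exactly when $2^r=\Omega(\ln k/\ln\ln k)$. This takes
$(1+o(1))\log_2\log_2k$ rounds. Fewer rounds suffice if users are plentiful. By
Theorem~\ref{thm:main}, two rounds attain the non-private rate $\sqrt{k/n}$ once
$n\ge k^2\ln(1/\delta)$. In the same range, one round is worse by a factor of
order $\sqrt k$.

\section{Discussions}

\noindent\textbf{On the dependence on the budgets.}~~For $\epsilon\le\eta\le1$
and fixed $s$, both $N$ and $M$ have order $n\epsilon\eta$. So the
round-dependent terms of Theorems~\ref{thm:lower} and~\ref{thm:upper} also agree
in their dependence on the budgets. We do not claim that the term $\sqrt{k/M}$
is optimal as $\eta\to0$, nor that the protocol is optimal when $s$ or the
budgets grow with $k$.

\smallskip
\noindent\textbf{On ULDP and OSLDP.}~~For a fixed sensitive set, every OSLDP
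mechanism is a post-processing of a ULDP mechanism \cite[Appendix~C]{MK}. The
padded PUM is such a post-processing. If secrecy is not required, the user can
leave the post-processing to the collector. Here she cannot, because the dummies
are what hides her set. Proposition~\ref{prop:restrict}(b) and
Theorem~\ref{thm:main} quantify the difference.

\section{Conclusion}

We studied personalized utility-optimized estimation with a DP guarantee for the
sensitive sets. For i.i.d.\ data, one report per user, constant budgets and set
sizes, and $\delta\le n^{-5}$, we determined the optimal $l_1$ loss for every
number of rounds. A single round is no better than LDP. For $\delta=n^{-5}$ and
fixed accuracy, about $\log_2\log_2k$ rounds bring the number of users within a
polylogarithmic factor of the non-private one.

\appendix

\section{Proofs of the Lower Bounds}

Fix an admissible $r$-round protocol. Let $S_0=\{k\}$ and $z=k-1$. Take any
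$x\in[k-2]$ and any distribution $p_0$ with $p_0(z)\ge1/2$. For $0\le t\le1/4$,
put
\[
p_t=p_0+t(e_x-e_z),\qquad\text{so that}\qquad p_t\ge p_0/2.
\]
Let $P_t$ be the law of the transcript when the data follow $p_t$ and every user
has the set $S_0$. Let $\bbE_t$ be the corresponding expectation.

For distributions $\mu,\nu$ and $\kappa\ge1$, let
\[
D_\kappa(\mu\|\nu)=\sum_y(\mu(y)-\kappa\nu(y))_+=\max_E\,(\mu(E)-\kappa\nu(E)),
\]
and write $D=D_{e^\eta}$. For a mechanism $Q$, abbreviate $Q_{t,S}=Q_{p_t,S}$
and $\mu_t=Q_{t,S_0}$. Define
\[
v(Q,t)=\sum_{S\in\{\{x\},\{z\}\}}
\bigl(D(Q_{t,S}\|\mu_t)+D(\mu_t\|Q_{t,S})\bigr),\qquad
\chi(Q,t)=\sum_y\frac{(\mu_t(y)-\mu_0(y))^2}{\mu_t(y)}.
\]
The quantity $v(Q,t)$ measures the failure of $Q$ to hide the set under $p_t$.
Since $\mu_t\ge\mu_0/2$, outputs with $\mu_t(y)=0$ can be omitted from $\chi$.
Sums over $i$ range over the users who report.

\subsection{Information in a Single Report}

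\begin{lemma}
\label{lem:defect}
For $0\le t\le1/4$, we have $\bbE_t\sum_iv(Q_i,t)\le4n\delta$.
\end{lemma}

\begin{proof}
Fix a user $i$ and two sets $S,S'$ for her. Give all other users the set $S_0$.
Let $E$ be the event that she reports and that
$(Q_i)_{t,S}(Y_i)>e^\eta(Q_i)_{t,S'}(Y_i)$. Whether she is selected, and with
which mechanism, is decided before $X_i$ or her set is used. Hence
\eqref{eq:secrecy} for $E$ reads
\[
\bbE_t\bigl[\one[i\text{ reports}]\,D((Q_i)_{t,S}\|(Q_i)_{t,S'})\bigr]\le\delta.
\]
Sum this over the four ordered pairs of sets in $v$ and over the users.
\end{proof}

\begin{lemma}
\label{lem:single}
If $Q$ provides $\epsilon$-OSLDP and $0<t\le\lambda\le1/4$, then
\[
\chi(Q,t)\le\frac{4N}n\cdot\frac{t^2}\lambda
+\Gamma\bigl(v(Q,0)+v(Q,\lambda)\bigr).
\]
\end{lemma}

\begin{proof}
Let $p_-=p_0-\lambda e_z\ge0$. Then $p_0=p_-+\lambda e_z$ and
$p_\lambda=p_-+\lambda e_x$. By \eqref{eq:osldp} for the sets $\{x\}$ and
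$\{z\}$, we have pointwise
\[
Q_{\lambda,\{x\}}\le e^\epsilon Q_{0,\{x\}},\qquad
Q_{0,\{z\}}\le e^\epsilon Q_{\lambda,\{z\}}.
\]
The first inequality gives, for every set $E$ of outputs,
\begin{align*}
\mu_\lambda(E)
&\le e^\eta Q_{\lambda,\{x\}}(E)+D(\mu_\lambda\|Q_{\lambda,\{x\}})\\
&\le e^{\eta+\epsilon}Q_{0,\{x\}}(E)+D(\mu_\lambda\|Q_{\lambda,\{x\}})\\
&\le\Gamma\mu_0(E)+e^{\eta+\epsilon}D(Q_{0,\{x\}}\|\mu_0)
+D(\mu_\lambda\|Q_{\lambda,\{x\}}).
\end{align*}
The second gives the same bound with $0$ and $\lambda$ exchanged and $z$ in
place of $x$. Therefore the function
$\rho=(\mu_\lambda-\Gamma\mu_0)_++(\mu_0-\Gamma\mu_\lambda)_+$ satisfies
\[
\sum_y\rho(y)\le\Gamma\bigl(v(Q,0)+v(Q,\lambda)\bigr),\qquad
|\mu_\lambda-\mu_0|\le(\Gamma-1)\min\{\mu_0,\mu_\lambda\}+\rho.
\]
Now put
\[
\Delta=\mu_t-\mu_0=\frac t\lambda(\mu_\lambda-\mu_0)
=t\bigl(Q(\cdot|x,S_0)-Q(\cdot|z,S_0)\bigr).
\]
Both distributions on the right are at least $e^{-\epsilon}Q(\cdot|k,S_0)$, by
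\eqref{eq:osldp}. Together with $\mu_t\ge\mu_0/2$, this yields
\begin{equation}
\sum_y|\Delta(y)|\le2t(1-e^{-\epsilon}),\qquad|\Delta|\le\mu_t.
\label{eq:delta}
\end{equation}
Hence, pointwise,
\[
\frac{\Delta^2}{\mu_t}
\le\frac{|\Delta|}{\mu_t}\Bigl(\frac t\lambda(\Gamma-1)\mu_0+\rho\Bigr)
\le\frac{2t}\lambda(\Gamma-1)|\Delta|+\rho.
\]
Summing over $y$ proves the lemma.
\end{proof}

\subsection{From Reports to Transcripts}

The next two lemmas are a standard change of measure and Assouad's argument. Let
$K_j(t)=\sum_{i\in I_1\cup\cdots\cup I_j}\chi(Q_i,t)$, with $K_0(t)=0$. For
$j\ge1$, the value of $K_j(t)$ is determined by $T_{j-1}$.

\begin{lemma}
\label{lem:change}
Let $0\le t\le1/4$.
\begin{enumerate}
\item[(i)] For $K\ge0$ and any event $A$ determined by $T_j$,
$P_0(A\cap\{K_j(t)\le K\})\le\sqrt{e^KP_t(A)}$.
\item[(ii)] If $P_0(K_r(t)>0.08)\le0.03$, then $\TV(P_0,P_t)\le1/2$.
\end{enumerate}
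\end{lemma}

\begin{proof}
Let $W_j$ be the density of $P_0$ with respect to $P_t$ on $T_j$. It is the
product of the ratios $\mu_0(Y_i)/\mu_t(Y_i)$ over the reports so far, each taken
for the mechanism $Q_i$. Given $T_{j-1}$, the reports of round $j$ are
independent, and under $P_0$ each ratio has mean
$1+\chi(Q_i,t)\le e^{\chi(Q_i,t)}$. By induction, $\bbE_0[W_je^{-K_j(t)}]\le1$.
With $F=\{K_j(t)\le K\}$, we obtain
\[
\bbE_t[W_j^2\one_F]=\bbE_0[W_j\one_F]\le e^K.
\]
Part (i) follows from $P_0(A\cap F)=\bbE_t[W_j\one_F\one_A]$ and the
Cauchy--Schwarz inequality. For (ii), take $j=r$ and $K=0.08$. Then
\begin{align*}
\TV(P_0,P_t)=\bbE_t(W_r-1)_+
&\le P_0(F^c)+\sqrt{\bbE_t[(W_r-1)^2\one_F]}\\
&\le0.03+\sqrt{e^{0.08}-2\cdot0.97+1}<\tfrac12.\qedhere
\end{align*}
\end{proof}

\begin{lemma}
\label{lem:assouad}
Let $0<t\le1/(4k)$. Suppose that $\TV(P_0,P_t)\le1/2$ for all $x\in[k-2]$ and
all $p_0$ with $p_0(x)=t$ and $p_0(z)\ge1/2$. Then
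$\bbE\|\hat p-p\|_1\ge kt/12$ for some $p$ with $p(k)=0$, when all sets equal
$S_0$.
\end{lemma}

\begin{proof}
For $\omega\in\{0,1\}^{k-2}$, let $p^\omega(x)=t(1+\omega_x)$ for $x\in[k-2]$,
and put the remaining mass, which is at least $1/2$, on $z$. Two vectors that
differ only in coordinate $x$ give a pair $p_0,p_t$ as in the hypothesis. For
this pair,
\[
\bbE_0|\hat p(x)-t|+\bbE_t|\hat p(x)-2t|\ge t\,(1-\TV(P_0,P_t))\ge t/2.
\]
Averaging over $\omega$ and summing over $x$ gives an average loss of at least
$(k-2)t/4\ge kt/12$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Put
\[
\theta=\min\{1,L/N\},\qquad\lambda_j=\tfrac14\theta^{1-2^{-j}},\qquad
\beta=\frac1{200\,\Gamma r},\qquad
\zeta=\frac{4n\delta}\beta\le\frac{0.0008\,e^{-L}}{r^2}.
\]
Then $1/4=\lambda_0\ge\lambda_1\ge\cdots$ and
$4N\lambda_j^2/\lambda_{j-1}=N\theta\le L$. Define the events
\[
E_0=\Bigl\{\sum_iv(Q_i,0)\le\beta\Bigr\},\qquad
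E_j=\Bigl\{\sum_{i\in I_j}v(Q_i,\lambda_{j-1})\le\beta\Bigr\}\quad(j\in[r]),
\]
and $F_j=E_0\cap\cdots\cap E_j$. For $j\ge1$, the event $E_j$ is determined by
$T_{j-1}$. Lemma~\ref{lem:defect} and Markov's inequality give
\[
P_0(E_0^c)\le\zeta,\qquad P_{\lambda_{j-1}}(E_j^c)\le\zeta.
\]
We must transfer the second bound from $P_{\lambda_{j-1}}$ to $P_0$.

Let $j\ge1$. Apply Lemma~\ref{lem:single} with $\lambda=\lambda_{m-1}$ to the
users of each round $m\le j$. There are at most $n$ of them in total, and
$\Gamma(j+1)\beta\le0.01$. Hence
\begin{equation}
K_j(t)\le\frac{4Nt^2}{\lambda_{j-1}}+0.01\qquad
\text{on }F_j,\text{ for }0<t\le\lambda_{j-1}.
\label{eq:K}
\end{equation}
In particular, $K_j(\lambda_j)\le L+0.01$ on $F_j$. This also holds for $j=0$.
For $0\le j<r$, Lemma~\ref{lem:change}(i) with $t=\lambda_j$ and $A=E_{j+1}^c$
now gives
\[
P_0(F_j\cap E_{j+1}^c)\le\sqrt{e^{L+0.01}\zeta}\le\frac{0.029}r.
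\]
Therefore $P_0(F_r^c)\le\zeta+0.029\le0.03$.

Finally, let $t=\min\{1/(4k),\frac18\sqrt{\lambda_{r-1}/N}\}$. We check that
$t\le\lambda_{r-1}$. If $\theta=1$, then $\lambda_{r-1}=1/4$. Otherwise
$\lambda_{r-1}\ge\theta/4\ge1/(4N)$, so that
$\sqrt{\lambda_{r-1}/N}\le2\lambda_{r-1}$. Thus \eqref{eq:K} applies and gives
$K_r(t)\le1/16+0.01<0.08$ on $F_r$. By Lemma~\ref{lem:change}(ii),
$\TV(P_0,P_t)\le1/2$. Since $x$ and $p_0$ were arbitrary,
Lemma~\ref{lem:assouad} shows that the loss is at least
\[
\frac{kt}{12}=\min\Bigl\{\frac1{48},\
\frac{k\,\theta^{1/2-2^{-r}}}{192\sqrt N}\Bigr\}.
\]
This proves the theorem.\qed

\subsection{Proof of Proposition~\ref{prop:restrict}}

Let $t=\min\{1/(4k),1/(16\sqrt N)\}$, and let $p_0(x)=t$. In each case we show
that
\begin{equation}
K_r(t)\le16Nt^2+U\quad\text{for some }U\ge0\text{ with }\bbE_0U\le8\Gamma n\delta.
\label{eq:U}
\end{equation}
This suffices. Indeed, $16Nt^2\le1/16$ and
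$P_0(U>0.01)\le800\,\Gamma n\delta<0.03$. So Lemmas~\ref{lem:change}(ii)
and~\ref{lem:assouad} give a loss of at least
$kt/12=\min\{1/48,k/(192\sqrt N)\}$.

(a) Fix a user $i$. Average the assumed inequality over independent data, with
$X_i\sim p_{1/4}$ and all other data drawn from $p_0$. Her selection and her
mechanism then have the same law as under $P_0$. So the proof of
Lemma~\ref{lem:defect} gives $\bbE_0\sum_iv(Q_i,1/4)\le4n\delta$.
Lemma~\ref{lem:single} with $\lambda=1/4$ now gives \eqref{eq:U} with
$U=\Gamma\sum_i(v(Q_i,0)+v(Q_i,1/4))$.

(b) Let $Q$ be as in Definition~\ref{def:inv}, and let $\Delta=\mu_t-\mu_0$. For
$y\in\calYP$,
\[
|\Delta(y)|\le t(e^\epsilon-1)\min_{x'}Q(y|x',S_0)\le t(\Gamma-1)\mu_t(y).
\]
By \eqref{eq:delta}, these outputs contribute at most $2Nt^2/n$ to $\chi(Q,t)$.

For $y\in\calYI$, we have $\Delta(y)=0$ unless $\varphi(y)\in\{x,z\}$. In that
case,
\[
\frac{\Delta(y)^2}{\mu_t(y)}\le|\Delta(y)|=t\,Q(y|\varphi(y),S_0)\le\mu_0(y),
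\]
because $p_0(x)\ge t$ and $p_0(z)\ge t$. For $a\in\{x,z\}$, the set
$\varphi^{-1}(a)$ has probability zero under $Q_{0,\{a\}}$. Hence
$\mu_0(\varphi^{-1}(a))\le D(\mu_0\|Q_{0,\{a\}})$. It follows that
$\chi(Q,t)\le2Nt^2/n+v(Q,0)$. By Lemma~\ref{lem:defect}, \eqref{eq:U} holds with
$U=\sum_iv(Q_i,0)$.\qed

\section{Properties of the Padded Mechanisms}

\subsection{Proof of Proposition~\ref{prop:padded}}

Let $\nu$ be the law of the set of dummies. Then $Q(Y|x,S)=\nu(Y)$ for $x\in S$,
and
\[
Q(Y|x,S)=\nu(Y)\Bigl(1-c+\frac{c\,\one[x\in Y]}{b\,u(x)}\Bigr)
\qquad\text{for }x\notin S.
\]
So $Q(Y|x',S')\ge(1-c)\nu(Y)\ge e^{-\epsilon}\nu(Y)$ for all $x'$ and $S'$. This
proves (i). For (ii), write $Q_{p,S}(Y)=\nu(Y)w_S$, where
\[
w_S=1-c+c\,p(S)+\frac cb\sum_{a\in Y\setminus S}\frac{p(a)}{u(a)}.
\]
We have $w_{S'}\ge1-c\ge7/8$ and
\[
w_S-w_{S'}\le c+\frac cb\sum_{a\in S'}\frac{p(a)}{u(a)}
\le c+\frac{cs}b\le\frac{3\eta}8.
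\]
Hence $w_S/w_{S'}\le1+\eta\le e^\eta$.\qed

\subsection{Deviations of the Estimates}

Unless stated otherwise, $r$ now denotes the number of rounds after Step~1. Put
$\vartheta=\Lambda/M$, $\vartheta_j=\Lambda/M_j$ and $\gamma=c/b=\eta/(4s)$.
Since $2^{r+1}\le4\log_2n\le n$, we have $n_j\ge2^{j-r-3}n$. Thus
\[
\vartheta_j\le8\cdot2^{r-j}\vartheta,\qquad M_r\ge M/8.
\]
Also $\sum_jn_j\le n/2$, so the groups can be formed.

\begin{lemma}
\label{lem:sample}
Let $\sigma_1,\ldots,\sigma_n$ be independent Bernoulli variables whose means
have average $\pi$. Let $G$ be an independent uniformly random subset of $[n]$
of size $m$, and let $Z=\sum_{i\in G}\sigma_i$. Then $\bbE Z=m\pi$,
$\Var Z\le m\pi$, and $\Pr(Z<m\pi-\sqrt{2m\pi\Lambda})\le e^{-\Lambda}$.
\end{lemma}

\begin{proof}
The mean is immediate. For real $h$, the quantity $\bbE e^{hZ}$ is the
normalized $m$-th elementary symmetric function of the positive numbers
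$\bbE e^{h\sigma_i}$. By Maclaurin's inequality,
$\bbE e^{hZ}\le(1+\pi(e^h-1))^m$. The two sides agree to first order at $h=0$,
and comparing second derivatives bounds the variance. For $h\le0$, the same
inequality gives $\bbE e^{h(Z-m\pi)}\le e^{m\pi h^2/2}$. Chernoff's method then
gives the tail bound.
\end{proof}

Apply the lemma to the $a$-th bits in the groups $G_X$ and $G_S$, which have size
at least $n/8$. The estimates $\tilde p(a)$ and $\tilde q(a)$ are unbiased. Since
$n\gamma^2\ge2M$, we obtain
\begin{equation}
\Var\,\tilde p(a)\le\frac{512}{n\epsilon^2},\qquad
\Var\,\tilde q(a)\le\frac{32}{n\gamma^2}\le\frac{16}M,\qquad
\Pr\bigl(\tilde q(a)<q(a)-\sqrt{32\vartheta}\bigr)\le e^{-\Lambda}.
\label{eq:bits}
\end{equation}

Next fix a value $a$ and a round $j$. Give every user an independent coin of
bias $c$, which decides whether the padded PUM would add her datum. Let
$\sigma_i=1$ if $X_i=a$, $a\notin S_i$ and her coin succeeds, and let
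$\sigma_i=0$ otherwise. The means of these variables have average $cf(a)$.

Put $Z=\sum_{i\in G_j}\sigma_i$, $Z'=C_j(a)-Z$ and $d=b\,u_j(a)\le1/2$. Let
$\mathcal F_j$ be generated by the groups, all data, all these coins, and the
reports of $G_X,G_S,G_1,\ldots,G_{j-1}$. It determines $H$, $u_j$ and $Z$. Given
$\mathcal F_j$, the variable $Z'$ is binomial with parameters $n_j-Z$ and $d$.
We have $\hat f_j(a)-f(a)=\xi+\xi'$, where
\[
\xi=\frac Z{cn_j}-f(a),\qquad\xi'=\frac{Z'-(n_j-Z)d}{cn_j(1-d)}.
\]
Note that $1/(cn_j)=\gamma/M_j\le1/(4M_j)$ and $d/(c^2n_j)=u_j(a)/M_j$. Applying
Lemma~\ref{lem:sample} to $Z$, and conditionally to $Z'$, gives
\begin{gather}
\bbE\xi^2\le\frac{p(a)}{4M_j},\qquad
\bbE[\xi'^2\mid\mathcal F_j]\le\frac{2u_j(a)}{M_j},
\label{eq:var}\\
\Pr\Bigl(\xi<-\sqrt{p(a)\vartheta_j/2}\Bigr)\le e^{-\Lambda},\qquad
\Pr\Bigl(\xi'<-\sqrt{8u_j(a)\vartheta_j}\Bigr)\le e^{-\Lambda}.
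\label{eq:tail}
\end{gather}

\subsection{Privacy Analysis}

\begin{lemma}
\label{lem:valid}
For all $p$, $\bmS$ and $a$, the probability that $u_j(a)<p(a)$ for some
$j\in[r]$ is at most $\delta/s$.
\end{lemma}

\begin{proof}
Since $u_1\equiv1$, we may assume $r\ge2$. Then $\vartheta\le1/1200$ and
$\sqrt{32\vartheta}<1/6$. If $q(a)>1/2$, then by \eqref{eq:bits} we have
$a\in H$ except with probability $e^{-\Lambda}$. In that case all ceilings at
$a$ equal $1$.

Suppose that $q(a)\le1/2$. If $p(a)\le u_j(a)$ and neither event in
\eqref{eq:tail} occurs, then
\[
p(a)\le2f(a)\le2\hat f_j(a)+2\bigl(\sqrt{1/2}+\sqrt8\bigr)\sqrt{u_j(a)\vartheta_j}
\le2\hat f_j(a)+8\sqrt{u_j(a)\vartheta_j}.
\]
By \eqref{eq:update}, $p(a)\le u_{j+1}(a)$. So in both cases the failure
probability is at most $2re^{-\Lambda}\le2ne^{-\Lambda}=\delta/s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:privacy}]
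For $\gamma'\le1/2$, adding or removing one element of $V$ changes each output
probability of $\mathrm{Bits}_{\gamma'}(V)$ by a factor of at most
$e^{2\gamma'}$. So the mechanism of $G_X$ ignores $S$ and is $\epsilon$-LDP in
$x$. The mechanism of $G_S$ ignores $x$ and is $\eta$-LDP in $S$. With
Proposition~\ref{prop:padded}(i) and $\epsilon\le\eta$, this proves
$\epsilon$-OSLDP and the last claim.

Let $\bmS'$ be obtained from $\bmS$ by replacing $S_i$ with $S'$. Call the
transcript together with the other users' data a \emph{view}. Given the public
coins, the probability of a view is a product. Its only factor that depends on
the set of user $i$ is $(Q_i)_{p,S_i}(Y_i)$, which is absent if she does not
report.

Call a view \emph{good} if $u_j(a)\ge p(a)$ for all $a\in S'$ and $j\in[r]$. By
the preceding facts and Proposition~\ref{prop:padded}(ii), a good view is at most
$e^\eta$ times as likely under $\bmS$ as under $\bmS'$. By
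Lemma~\ref{lem:valid}, the other views have total probability at most
$|S'|\delta/s\le\delta$ under $\bmS$. This proves \eqref{eq:secrecy} for views,
and hence for transcripts.
\end{proof}

\section{$l_1$ Loss of the Protocol}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\vartheta_*=\min\{1,\vartheta\}$. Since $M\ge1$ and $\Lambda\ge1$, we have
$\vartheta_*\ge1/M\ge1/n$. All implicit constants in this proof are absolute.

\smallskip
\noindent\textbf{The ceilings.}~~Fix $a$, and put
$\bar u_j=\bbE[u_j(a)\one[a\notin H]]$. By \eqref{eq:var} and the
Cauchy--Schwarz inequality,
\begin{equation}
\bbE\bigl[|\hat f_j(a)-f(a)|\,\one[a\notin H]\bigr]
\le\frac12\sqrt{\frac{p(a)}{M_j}}+\sqrt{\frac{2\bar u_j}{M_j}}.
\label{eq:ferr}
\end{equation}
We claim that, for $j\in[r]$,
\begin{equation}
\bar u_j\le4p(a)+8000\cdot2^{r-j}\vartheta_*^{\,1-2^{1-j}}.
\label{eq:ceil}
\end{equation}
This is clear for $j=1$. Suppose that it holds for some $j<r$. Then $r\ge2$, so
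$\vartheta_*=\vartheta$. By \eqref{eq:update}, \eqref{eq:ferr} and
$1/M_j\le\vartheta_j$,
\[
\bar u_{j+1}\le2p(a)+\sqrt{p(a)\vartheta_j}+(2\sqrt2+8)\sqrt{\bar u_j\vartheta_j}
\le3p(a)+\vartheta_j+11\sqrt{\bar u_j\vartheta_j}.
\]
Insert \eqref{eq:ceil}, and use $22\sqrt{p(a)\vartheta_j}\le p(a)+121\vartheta_j$
and $\vartheta_j\le8\cdot2^{r-j}\vartheta$. This gives
\[
\bar u_{j+1}\le4p(a)+\bigl(976+11\sqrt{64000}\bigr)2^{r-j}\vartheta^{1-2^{-j}}
\le4p(a)+4000\cdot2^{r-j}\vartheta^{1-2^{-j}},
\]
which is \eqref{eq:ceil} for $j+1$.

\smallskip
\noindent\textbf{Values outside $H$.}~~If $a\notin H$, then
$1-\tilde q(a)>2/3$, so
\[
|\hat p(a)-p(a)|\le\tfrac32\bigl(|\hat f_r(a)-f(a)|+p(a)|\tilde q(a)-q(a)|\bigr).
\]
Use \eqref{eq:bits}, \eqref{eq:ferr} and \eqref{eq:ceil}, together with
$M_r\ge M/8$ and $\sum_a\sqrt{p(a)}\le\sqrt k$. The expected loss over these
values is
\[
O\Bigl(\sqrt{\frac kM}+\frac k{\sqrt M}\,\vartheta_*^{\,1/2-2^{-r}}\Bigr).
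\]

\smallskip
\noindent\textbf{Values in $H$.}~~By \eqref{eq:bits} and the Cauchy--Schwarz
inequality,
\[
\bbE\bigl[|\tilde p(a)-p(a)|\,\one[a\in H]\bigr]
\le\frac{23}{\epsilon\sqrt n}\sqrt{\Pr(a\in H)}.
\]
Since $\sum_aq(a)\le s$, at most $6s$ values have $q(a)>1/6$. They contribute
$O(s/(\epsilon\sqrt n))$ in total. For each other value, Chebyshev's inequality
gives $\Pr(a\in H)\le1152/(n\gamma^2)$. It therefore contributes
$O(1/(n\epsilon\gamma))=O(1/M)$. The sum of these terms is within the claimed
bound, because $k/M\le k\vartheta_*^{1/2}/\sqrt M$.

\smallskip
\noindent\textbf{The effect of Step 1.}~~We have proved the bound for the reduced
number of rounds. If $\vartheta>1/1200$, then $\vartheta_*^{1/2-2^{-r}}$ lies
between $1/\sqrt{1200}$ and $1$ for every $r$. If the number of rounds was cut to
$r_0=\lceil\log_2\log_2n\rceil$, then the bound grew by a factor of at most
$\vartheta_*^{-2^{-r_0}}\le n^{1/\log_2n}=2$. So the bound also holds for the
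original $r$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Here constants may depend on $\epsilon$, $\eta$ and $s$.

For the upper bound, run the protocol with both budgets equal to
$\min\{\epsilon,\eta,1\}$. By Proposition~\ref{prop:privacy}, it is admissible
for the original budgets. We have $M=\Theta(n)$ and
$\Lambda=\Theta(\ln(1/\delta))$, so Theorem~\ref{thm:upper} gives the second
entry of the outer minimum when $M\ge1$. A fixed estimate has loss at most $2$.
This gives the first entry. It also covers the case $M<1$, in which $n$ is
bounded.

For the lower bound, the non-private rate gives
$R_r=\Omega(\min\{1,\sqrt{k/n}\})$. This settles the case
$n\le(10^6\,\Gamma)^2$. Let $n$ be larger. Rounds in which nobody reports can be
skipped, so $R_r=R_n$ for $r>n$. The claimed rate is non-increasing in $r$, so we
may assume $r\le n$. Put $L=\frac1{10}\ln(1/\delta)\ge1$. Then
\[
\delta e^L=\delta^{9/10}\le n^{-9/2}\le\frac1{10^6\,\Gamma r^3n}.
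\]
Thus Theorem~\ref{thm:lower} applies, with $N=\Theta(n)$. The larger of the two
lower bounds has the claimed order.\qed

\end{document}
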